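# A Non-Convex Hull for Operational Design Domains: Affine-Equivariant and Near-Minimax for Boolean Combinations of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An Operational Design Domain (ODD) derived from data should follow holes and concavities, should not depend on the coordinate system, and should admit few conditions outside the true domain. The convex hull has these properties only for convex domains. This paper introduces the *carved hull*, a polyhedral set built from $N$ valid records in a fixed dimension $n\ge2$. It is deterministic, needs no tuning, commutes with all invertible affine maps, and is computable in time polynomial in $N$.

Let the ODD be any Boolean combination of $J$ convex sets that fills at least half of a unit box. For every affinely spanning set of $N$ valid records, however collected, the falsely included volume is at most of order $(J^n/N)^{2/(n+1)}$, up to logarithmic factors, once this quantity is small. For independent records from a density bounded below, and $N$ large in terms of that bound, the total error has the same order. This rate is minimax optimal in $N$ and $J$ jointly, up to logarithmic factors. For unions of $J$ convex bodies, the same exponent of $N$ holds for the relative error, however thin the bodies are.

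The main tool is a covering theorem of optimal order. All but volume $\varepsilon$ of the box can be covered by $O(J^n\varepsilon^{-(n-1)/2})$ simplices that meet none of the $J$ boundaries.

## 1 Introduction

The assurance case of a safety-critical AI-based system rests on its ODD, the set of conditions under which the system is meant to operate. Christensen, Hoemann, Köster, and Hallerbach [1] derive this set from recorded conditions by superposing Gaussian kernels. Their construction is deterministic, independent of the record order, and invariant to the choice of units. They prove convergence in volume for uniform samples from a Lipschitz domain.

Their study leaves three gaps. Its conformal threshold controls false exclusion but not false inclusion, which is the hazardous error. Its axis-aligned kernels lose accuracy when parameters are coupled. Finally, judging the derived region requires a reference ODD, which is rarely available.

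For convex ODDs, the convex hull closes all three gaps. It never leaves the true domain and it commutes with affine maps. Under uniform sampling, it misses a fraction $O(N^{-2/(n+1)})$ of the volume, whatever the shape. However, [1] shows that it fails badly on non-convex domains. The underlying question is whether one efficient construction can keep these properties without convexity.

This work gives such a construction in every fixed dimension, at the cost of logarithmic factors and a small falsely included volume. The construction repeatedly removes a large polyhedral region that contains no record. It is given neither the shape of the ODD nor the number of its constraints. The contributions are:

1. A covering theorem of optimal order for arrangements of convex sets, which also applies to smooth predicates (Theorem 3.3).
2. A false-inclusion bound that depends on the geometry of the ODD but not on how the data were collected, a distribution-free false-exclusion bound, and an oracle inequality for densities bounded below (Theorem 5.1).
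3. The minimax rate for Boolean combinations of $J$ convex sets, up to logarithmic factors, attained in polynomial time (Theorem 5.4).

The polynomial has degree $O(n^2)$, so the results concern what is achievable in principle.

## 2 State of the Art

The convex hull attains the minimax rate $N^{-2/(n+1)}$ for convex supports [2, 3, 4]. For non-convex supports, unions of balls are consistent [5] but resolve the boundary only at the scale of the sample spacing. The $r$-convex hull attains the rate $N^{-2/(n+1)}$ under a rolling-ball condition [6, 7], and local convex hulls offer an alternative [8]. These methods use a Euclidean length scale. They are not affine-equivariant, and their guarantees deteriorate for thin domains and narrow gaps.

The wrapping hull intersects all members of a given class that contain the data [9]. For unions of two convex sets it returns only the data, because any other point can be cut out by a thin slab. Minimum-volume and penalized estimators apply to general classes [3, 10, 11, 12]. They optimize over the whole class or, in their tractable forms, over partitions tied to a fixed grid. Affine invariance has been obtained for nearest-neighbor regression by means of hyperplanes through the data [13].

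To the author's knowledge, no polynomial-time estimator was known to attain the convex-hull exponent uniformly over unions of convex bodies. The dependence on $J$ for Boolean combinations also appears to be new.

Several ingredients are classical. Learning a conjunction by greedy covering goes back to Haussler [14], and the set covering machine applies it to data-dependent features [15]. The greedy estimate is that of [16], and the false-exclusion bound is a sample-compression argument [17]. For one convex body, the covering theorem is essentially the economic cap covering of Bárány and Larman [2]. Lemma A.1 adapts the overlap property of Macbeath regions [18] to functions. Lemma A.2 uses the polarity between small primal and large dual regions, an idea applied to the caps of a single body by Arya et al. [19]. The new geometric step treats all $J$ boundaries through one convex function.

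## 3 Mathematical Representation of ODDs

Throughout, $n\ge2$. For a set, $|\cdot|$ denotes volume. The constants $c,C>0$ depend only on $n$ and may change between occurrences. The taxonomy is normalized to $X=[0,1]^n$. Since the construction is affine-equivariant, this covers every parallelotope. The ODD is a Borel set $R$ with $0<|R|<\infty$.

**Definition 3.1 (Holes and Exterior Covers).** A *hole* is an intersection of at most $n+1$ open half-spaces. For $m\ge1$ and $\rho\ge0$, an *$(m,\rho)$-cover* for $R$ is a family of at most $m$ holes, each disjoint from $R$, that covers $\mathbb R^n\setminus R$ up to a set of volume at most $\rho|R|$.

Such a cover is an approximate ontology written as a list of forbidden regions.

**Definition 3.2 (Regular Predicates).** Let $M\ge1$. A function $\varphi\colon\mathbb R^n\to\mathbb R$ is *$M$-regular* if $\varphi=f-g$ with $f,g$ convex and 1-Lipschitz, and
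$$|\{x\in X:|\varphi(x)|\le s\}|\le Ms\qquad\text{for all }s>0.$$
A *Boolean combination* of $\varphi_1,\dots,\varphi_J$ is a subset of $X$ whose membership is an arbitrary function of the $J$ truth values $[\varphi_j(x)\le0]$.

Every nonempty closed convex set $K\subseteq X$ is described by its signed distance
$$d(x)=\sup_{\|u\|=1}\Big(\langle u,x\rangle-\sup_{y\in K}\langle u,y\rangle\Big).$$
This function is convex and 1-Lipschitz, and $\|\nabla d\|=1$ almost everywhere. Its sublevel sets up to level one have surface area at most $C$. By the coarea formula, it is $C$-regular. Boolean combinations of closed convex sets are therefore included.

Smooth constraints are included as well. A $C^2$ function whose gradient does not vanish on its zero set has a positive multiple that agrees on $X$ with an $M$-regular function, for some $M$.

**Theorem 3.3 (Economic Covering of an Ontology).** *Let $\varphi_1,\dots,\varphi_J$ be $M$-regular and $\varepsilon\in(0,1]$. There are at most*
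$$C\,M^{n/2}J^n\varepsilon^{-(n-1)/2}$$
*open simplices in $X$ that cover $X$ up to volume $\varepsilon$ and on which no $\varphi_j$ vanishes.*

*Conversely, for $J\ge2n$ and $\varepsilon\le c$, there are $J$ convex sets for which at least $cJ^n\varepsilon^{-(n-1)/2}$ such simplices are needed.*

The two parts are proved in Appendices A and D. The exponent of $\varepsilon$ is the same as for a single convex body, although the boundaries may cross or touch in any way.

**Definition 3.4 (Profile).** Let $\Gamma\ge1$ and $1\le k\le n$. The ODD has *profile* $(\Gamma,k)$ if it has a $(\Gamma\rho^{-(k-1)/2},\rho)$-cover for every $\rho\in(0,1]$.

**Proposition 3.5 (Profiles of Structured ODDs).**

*(a) A Boolean combination of $J$ $M$-regular predicates has profile $(CM^{n/2}J^n|R|^{-(n-1)/2},\,n)$.*

*(b) A union of $J$ convex bodies in $\mathbb R^n$ has profile $(CJ^{(3n+1)/2},\,n)$.*

*(c) A bounded Boolean combination of $J$ half-spaces has profile $(CJ^n,\,1)$.*

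*(d) Let $2\le k\le n$ and $R=X\cap\bigcap_{i=1}^rL_i^{-1}(B_i)$. Suppose each $L_i\colon\mathbb R^n\to\mathbb R^k$ is linear and onto, and each $B_i$ is a Boolean combination of $J$ closed convex sets. Then $R$ has profile $(Cr^{(k+1)/2}J^k|R|^{-(k-1)/2},\,k)$.*

The proof is given in Appendix B.

## 4 The Carved Representation

### 4.1 Formal Definition of the Carved ODD

Let $A$ be a set of $N$ distinct records that affinely spans $\mathbb R^n$.

**Definition 4.1 (Cells and Anchored Holes).** The hyperplanes spanned by points of $A$ divide $\mathbb R^n$ into $\nu\le CN^{n^2}$ open *cells*. A hole is *anchored* if all its half-spaces are bounded by such hyperplanes. It is *empty* if it contains no point of $A$. Let $\mathcal G(A)$ be the finite family of empty anchored holes.

**Definition 4.2 (Capped Volume).** For $V>0$ and a set $S$, let
$$w_V(S)=\sum_{\text{cells }\sigma\subseteq S}\min\{|\sigma|,V\}.$$

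The cap allows the construction to start from all of $\mathbb R^n$. It also prevents large empty spaces between distant components from affecting the number of steps.

### 4.2 Choosing the Parameter

The construction uses one dimensionless number $\lambda>0$. Its default value is
$$\lambda_N=\lceil\log_2N\rceil^2/N .$$
If a lower bound on the sampling density is documented, Theorem 5.1 permits a value of order $\ln N/N$ instead.

### 4.3 Creation of the Carved ODD

**Algorithm 1 (Carving).**

1. For each bounded cell $\sigma$, set $V=2\nu|\sigma|$ and $S=\mathbb R^n$, and perform the following run.
   - Find $G\in\mathcal G(A)$ that maximizes $w_V(S\cap G)$.
   - Stop if $w_V(S)<V$ and $w_V(S\cap G)\le\lambda w_V(S)$.
   - Otherwise, replace $S$ by $S\setminus G$ and repeat.
2. Return the set $S$ of a run with the fewest removals. Call their number $t$.

Ties are resolved without reference to the input coordinates. Each ordered affine basis contained in $A$ defines affine coordinates, and hence a sorted list of the records. Keep the bases with the lexicographically least list. Run Algorithm 1 on that list with lexicographic tie-breaking, and map the result back through each retained basis.

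The *carved hull* $H=H_\lambda(A)$ consists of the points that lie in at least half of the resulting sets. If $A$ has no affine symmetry, there is only one such set, and $H$ is $\mathbb R^n$ with $t$ holes removed.

**Proposition 4.3 (Termination and Invariance).** *The carved hull is well defined, has finite volume, contains $A$, and depends only on $A$ and $\lambda$. It satisfies $H_\lambda(TA)=TH_\lambda(A)$ for every invertible affine map $T$. For fixed $n$ and rational input, it is computable in polynomial time, with $N^{O(n^2)}$ arithmetic operations.*

In particular, reordering or duplicating records has no effect. The proof is given in Appendix C.

## 5 Validation

The validation is mathematical. No experiments were run.

### 5.1 Error Bounds

For $N>n(n+1)$ and $\delta\in(0,1)$, put
$$\mu(\delta)=\frac{(n+1)\ln(2N^n)+\ln(1/\delta)}{N-n(n+1)}.$$

**Theorem 5.1 (Error Bounds for the Carved Hull).**

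*(i) Arbitrary valid data. If $R$ has an $(m,\rho)$-cover with $m\lambda\le c$, then every finite affinely spanning set $A\subseteq R$ satisfies*
$$|H\setminus R|\le C(\rho+m\lambda)|R|.$$

*(ii) Arbitrary distribution. Let $A$ be the set of values of $N>n(n+1)$ independent draws from any distribution $P$. With probability at least $1-\delta$, either $A$ is not spanning or*
$$P(\mathbb R^n\setminus H)\le2t\mu(\delta).$$

*(iii) Oracle inequality. Suppose in addition that $P$ has a density that vanishes off $R$ and is at least $a/|R|$ on $R$. Let $\lambda\ge4\mu(N^{-2})/a$. With probability at least $1-N^{-2}$, every $(m,\rho)$-cover with $\rho+m\lambda\ln N\le c$ gives*
$$\frac{|H\mathbin\triangle R|}{|R|}+P(\mathbb R^n\setminus H)\le C(\rho+m\lambda\ln N).$$

For each fixed $a>0$, the default $\lambda_N$ satisfies the condition in (iii) once $N$ is large. No upper bound or smoothness is required of the density.

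**Corollary 5.2 (Rates and Consistency).** *Let $R$ have profile $(\Gamma,k)$.*

- *If $\Gamma\lambda\le c$, every finite spanning set $A\subseteq R$ satisfies $|H\setminus R|\le C(\Gamma\lambda)^{2/(k+1)}|R|$.*
- *Under the assumptions of Theorem 5.1(iii), if $\Gamma\lambda\ln N\le c$, then $|H\mathbin\triangle R|\le C(\Gamma\lambda\ln N)^{2/(k+1)}|R|$ with probability at least $1-N^{-2}$.*

*Moreover, with $\lambda=\lambda_N$, $|H\mathbin\triangle R|\to0$ almost surely for every compact $R$ of positive volume and every density on $R$ that is bounded below.*

With $\Lambda=\ln^3N/N$, the default construction thus has the following relative errors. The bounds hold under the sampling assumptions above, once they are smaller than a constant.

| ODD | Bound on the relative error, up to the factor $C$ |
|---|---|
| Boolean combination of $J$ convex sets, filling half of $X$ | $(J^n\Lambda)^{2/(n+1)}$ |
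| Union of $J$ convex bodies of any shape and position | $J^3\Lambda^{2/(n+1)}$ |
| Bounded Boolean combination of $J$ half-spaces | $J^n\Lambda$ |
| Conjunction as in Proposition 3.5(d), filling half of $X$ | $r\,(J^k\Lambda)^{2/(k+1)}$ |

In the last row, the exponent depends on the arity $k$ of the constraints and not on $n$. The linear forms $L_i$ are unknown to the construction.

The covering theorem can also audit a region produced by any other method.

**Corollary 5.3 (Audit without a Reference ODD).** *Let $R$ be a Boolean combination of $J$ $M$-regular predicates, and let $A\subseteq R$ be finite and spanning. For a Borel set $S\subseteq X$, put $g_A(S)=\max_{G\in\mathcal G(A)}|S\cap G|$. Then*
$$|S\setminus R|\le C\big(M^{n/2}J^n g_A(S)\big)^{2/(n+1)}.$$

These three results are proved in Appendix C.

### 5.2 Optimality

Let $\mathcal C_J$ be the class of Boolean combinations $R\subseteq X$ of at most $J$ closed convex sets with $|R|\ge1/2$. For $N$ independent uniform records, define
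$$\mathfrak M(N,J)=\inf_{\hat R}\ \sup_{R\in\mathcal C_J}\mathbb E|\hat R\mathbin\triangle R|,$$
where the infimum ranges over all estimators.

**Theorem 5.4 (Minimax Rate).** *Let $N\ge4$. For every $J\ge1$,*
$$cN^{-2/(n+1)}\le\mathfrak M(N,J)\le C\min\Big\{1,\Big(\frac{J^n\ln^3N}{N}\Big)^{2/(n+1)}\Big\},$$
*and $H_{\lambda_N}(A)\cap X$ attains the upper bound. If $J\ge C\ln N$, then*
$$\mathfrak M(N,J)\ge c\min\Big\{1,\Big(\frac{J^n}{N}\Big)^{2/(n+1)}\Big\}.$$

For $J<C\ln N$, the factor $J^{2n/(n+1)}$ is at most of order $\ln^2N$. The bounds therefore match up to logarithmic factors for all $J$. The proof is given in Appendix D.

### 5.3 Synthetic Benchmarks

Apart from boundary points, each of the half-space, annular, two-blob, banana-shaped, five-dimensional, and rotated-band benchmarks in [1] is a Boolean combination of at most two convex sets within its box. Corollary 5.2 gives the exponent $2/(n+1)$ for all of them. For the rotated band, the relative bound depends on neither the slope nor the width.

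## 6 Discussion

The two errors are controlled by different assumptions. False inclusion is bounded by the complexity of the true ontology, even for dependent trajectory data or selectively recorded conditions. False exclusion is bounded in probability by the number of holes actually removed, whatever the shape of the ODD. A lower bound on the density is needed only to show that few holes suffice and to convert missed probability into missed volume.

### 6.1 Limitations

The running time is impractical beyond very small dimensions, and the constants grow rapidly with $n$. The logarithmic factors are not claimed to be necessary. The dependence on $J$ is shown to be near-optimal for Boolean combinations, but not for unions alone.

The parameters are assumed to be continuous and all records to be valid. The false-inclusion bound concerns volume, so an unsafe region of very small volume may remain inside the hull.

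### 6.2 Certification Impact

The output is a reproducible list of forbidden regions, each described by at most $n+1$ linear inequalities through recorded conditions. Theorem 5.1(ii) supplies a false-exclusion bound without a held-out set.

If experts can bound the number and regularity of the constraints without being able to state them, Corollary 5.3 bounds false inclusion from valid records alone. It applies equally to the kernel-based ODD of [1]. Neither bound establishes that the system is safe within the ODD.

## 7 Conclusion

In fixed dimension, the main guarantees of the convex hull extend, up to logarithmic factors and a controlled falsely included volume, to Boolean combinations of convex sets. One deterministic and affine-equivariant construction attains the minimax rate for this class in both the sample size and the number of constraints. The main open task is to obtain the same guarantees at a practical computational cost.

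## Appendix A: Proof of the Covering Theorem

The proof uses John's theorem [20]. Every convex body $K$ satisfies $e+E\subseteq K\subseteq e+nE$ for a point $e$ and an ellipsoid $E$ centered at the origin. If $K=-K$, one can take $e=0$. The polar of a set $B$ is $B^\circ=\{q:\langle q,h\rangle\le1\text{ for all }h\in B\}$. For a centered ellipsoid, the product $|E||E^\circ|$ depends only on $n$.

### A.1 Sections of a Convex Function

Let $\Psi\colon\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Define
$$Z(x)=\{h:\Psi(x+h)+\Psi(x-h)-2\Psi(x)\le1\}.$$
This set is closed, convex, and symmetric, and it contains the ball of radius $1/(2L)$. The second difference is convex in $h$ and vanishes at zero. Hence a second difference of at most two at $h$ implies $h/2\in Z(x)$.

**Lemma A.1 (Overlap).** *If $y\in x+Z(x)/8$, then $Z(x)/4\subseteq Z(y)\subseteq4Z(x)$.*

*Proof.* Let $\ell$ be an affine function supporting $\Psi$ at $x$. Then $0\le\Psi-\ell\le1$ on $x+Z(x)$. If $y\in x+Z(x)/2$ and $h\in Z(x)/2$, both points $y\pm h$ lie in that set. The second difference at $y$ is therefore at most two, which gives $Z(x)/4\subseteq Z(y)$.

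If $y\in x+Z(x)/8$, it follows that $x\in y+Z(y)/2$. The same argument with $x$ and $y$ exchanged gives the other inclusion. ∎

**Lemma A.2 (Small Sections Are Rare).** *For every $v>0$,*
$$|\{x:|Z(x)|\le v\}|\le Cv^2L^n.$$
*Consequently, every Borel set $F$ of finite volume satisfies*
$$\int_F\frac{dx}{|Z(x)|}\le C|F|^{1/2}L^{n/2}.\tag{1}$$

*Proof.* For $p\in\mathbb R^n$, define
$$S_p=\Big\{y:\Psi(y)-\langle p,y\rangle\le1+\inf_{z}\big(\Psi(z)-\langle p,z\rangle\big)\Big\}.$$
If $\|p\|>L$, the infimum is $-\infty$ and $S_p$ is empty.

Fix $x$ with $|Z(x)|\le v$, so that $Z(x)$ is bounded. Choose a subgradient $p_0$ at $x$ and put
$$\psi(h)=\Psi(x+h)-\Psi(x)-\langle p_0,h\rangle\ge0,\qquad B=\{\psi\le1\}.$$
Then $B\cap(-B)\subseteq2Z(x)$, and $B^\circ$ is a convex body containing the origin. By John's theorem, choose $e$ and $E$ with $e+2E\subseteq B^\circ\subseteq e+2nE$. Then
$$(B\cap(-B))^\circ=\operatorname{conv}(B^\circ\cup(-B^\circ))\subseteq B^\circ-B^\circ\subseteq4nE.$$
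Taking polars gives $E^\circ\subseteq8nZ(x)$. Thus $|E^\circ|\le Cv$ and $|E|\ge c/v$.

If $\psi(h)>1$, convexity gives $h/\psi(h)\in B$. Therefore
$$\langle q,h\rangle\le1+\psi(h)\qquad\text{for all }q\in B^\circ,\ h\in\mathbb R^n.\tag{2}$$
Let $q\in e+E$ and $p=p_0+q$. Inequality (2) says that $x\in S_p$.

If $x+h\in S_p$, comparison with the value at $x$ gives $\psi(h)\le1+\langle q,h\rangle$. Applying (2) to $q+q'$ with $q'\in E$ then yields $\langle q',h\rangle\le2$. Hence $S_p\subseteq x+2E^\circ$, and $|S_p|\le C_1v$ for a constant $C_1$ depending only on $n$.

Now consider the set $\{(x,p):x\in S_p,\ |S_p|\le C_1v\}$. Its section at each $x$ with $|Z(x)|\le v$ has volume at least $c/v$. Its section at each $p$ has volume at most $C_1v$ and is empty unless $\|p\|\le L$. Fubini's theorem gives
$$\frac cv\,|\{x:|Z(x)|\le v\}|\le CvL^n,$$
which is the first claim. The integral in (1) is then at most $\int_0^\infty\min\{|F|,CL^nu^{-2}\}\,du$, which proves the second. ∎

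### A.2 One Function for All Predicates

Add the $2n$ predicates $x_i$ and $1-x_i$, which are 1-regular. There are now $J'=J+2n$ predicates $\varphi_j=f_j-g_j$. For $s>0$, define
$$\Psi_s=\frac1s\sum_{j=1}^{J'}\big(f_j+g_j+\max\{f_j,g_j\}\big).$$
This function is convex with Lipschitz constant $3J'/s$. Denote its sections by $Z_s(x)$.

**Lemma A.3 (Stability of Signs).** *If $|\varphi_j(x)|\ge s$ and $y\in x+Z_s(x)/6$, then*
$$|\varphi_j(y)-\varphi_j(x)|\le|\varphi_j(x)|/2.$$

*Proof.* Drop the index. By exchanging $f$ and $g$ if necessary, assume $\varphi(x)\ge s$. Write $y=x+h/6$ with $h\in Z_s(x)$. Second differences of convex functions are nonnegative, so each of $f$, $g$, and $\max\{f,g\}$ has second difference at most $s$.

Let $\ell_f$ and $\ell_g$ support $f$ and $g$ at $x$. Since $f(x)>g(x)$, the function $\ell_f$ also supports $\max\{f,g\}$ there. At both points $x\pm h$,
$$\ell_g\le g\le\max\{f,g\}\le\ell_f+s.$$
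The affine function $\ell=\ell_f-\ell_g$ is thus at least $-s$ at $x\pm h$, and it equals $\varphi(x)$ at $x$. This implies $|\ell(x+h)-\ell(x)|\le\varphi(x)+s\le2\varphi(x)$.

By convexity, both $f-\ell_f$ and $g-\ell_g$ lie in $[0,s/6]$ at $y$. Therefore $|\varphi(y)-\varphi(x)|\le\varphi(x)/3+s/6\le\varphi(x)/2$. ∎

### A.3 Counting the Simplices

Let $\tau(x)=\min_j|\varphi_j(x)|$ and $s_0=\varepsilon/(J'M)$. The set $\{x\in X:\tau(x)<s_0\}$ has volume at most $\varepsilon$. It remains to cover
$$F_s=\{x\in X:s\le\tau(x)<2s\}\qquad\text{for }s=2^is_0,\ i\ge0.$$
For $x\in F_s$, Lemma A.3 shows that no predicate vanishes or changes sign on $x+Z_s(x)/6$. The added predicates keep this set inside $X$. It also lies in $F_s^+=\{y\in X:\tau(y)\le3s\}$, which has volume at most $3J'Ms$.

Put $\eta=1/(200n^2)$. Choose a maximal family of points $x_1,\dots,x_{m_s}\in F_s$ for which the sets $x_i+\eta Z_s(x_i)$ are pairwise disjoint. Such a family is finite, since these sets lie in $X$ and contain balls of a fixed radius.

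By Lemma A.1, the integral of $1/|Z_s|$ over each of these sets is at least $(\eta/4)^n$. Inequality (1) on $F_s^+$ gives
$$m_s\le C(J'Ms)^{1/2}(J'/s)^{n/2}\le CM^{1/2}J^{(n+1)/2}s^{-(n-1)/2}.\tag{3}$$

For any $x\in F_s$, maximality gives an index $i$ and a point $y$ common to $x+\eta Z_s(x)$ and $x_i+\eta Z_s(x_i)$. Lemma A.1 gives $Z_s(x)\subseteq4Z_s(y)\subseteq16Z_s(x_i)$. Hence $x\in x_i+17\eta Z_s(x_i)$.

Choose a centered ellipsoid with $E\subseteq Z_s(x_i)\subseteq nE$. An affinely regular simplex inscribed in $E/6$ contains $E/(6n)$. Since $17\eta n<1/(6n)$, its interior contains $17\eta Z_s(x_i)$. Its translate by $x_i$ lies in $x_i+Z_s(x_i)/6$, so no predicate vanishes on it.

These open simplices cover $F_s$. Because $n\ge2$, the sum of (3) over the scales is geometric. It is at most
$$CM^{1/2}J^{(n+1)/2}s_0^{-(n-1)/2}\le CM^{n/2}J^n\varepsilon^{-(n-1)/2}.$$
This proves the first part of Theorem 3.3. ∎

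## Appendix B: Proof of the Profile Bounds

Two standard facts are used. By John's theorem, every convex body lies in a parallelotope of at most $C$ times its volume. Also, the arrangement of $h\ge1$ hyperplanes within a box has a triangulation with at most $Ch^n$ simplices [20, Chapter 6]. The exterior of a box is covered by $2n$ holes.

*(a)* Apply Theorem 3.3 with $\varepsilon=\rho|R|$. Each simplex lies in $R$ or is disjoint from it. Keep the latter ones and add the exterior of $X$.

*(b)* Enclose each body $K_j$ in a parallelotope $T_j$ with $|T_j|\le C|R|$. Triangulate the arrangement of all their facet hyperplanes in a large box. This covers the exterior of $\bigcup_jT_j$, up to a null set, by $CJ^n$ holes disjoint from $R$.

In each $T_j$, apply Theorem 3.3 to the nonempty sets $K_i\cap T_j$ and keep the simplices disjoint from $R$. This uses at most $CJ^{n+1}\varepsilon^{-(n-1)/2}$ holes in total and leaves volume at most $CJ\varepsilon|R|$ uncovered. Take $\varepsilon=\rho/(CJ)$.

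*(c)* Triangulate the arrangement in a box containing $R$. The open simplices disjoint from $R$, together with the exterior of the box, form a $(CJ^n,0)$-cover.

*(d)* Let $E$ be the ball circumscribed about $X$. Enclose the ellipsoid $L_iE$ in a parallelotope $T_i$ of comparable $k$-dimensional volume. The image under $L_i$ of Lebesgue measure on $E$ has density at most $C/|T_i|$.

Apply Theorem 3.3 in $T_i$, in dimension $k$. The exceptional set has a preimage of volume at most $C\varepsilon$ in $X$. The preimages of the simplices disjoint from $B_i$ are holes disjoint from $R$.

Together with the exterior of $X$, this gives at most $CrJ^k\varepsilon^{-(k-1)/2}$ holes and leaves volume at most $Cr\varepsilon$ uncovered. Take $\varepsilon=\rho|R|/(Cr)$. ∎

## Appendix C: Proof of the Error Bounds

Put $\kappa=(n+1)^{n+1}$.

**Lemma C.1 (Anchoring).** *If $A$ is spanning, every empty hole is covered by at most $\kappa$ members of $\mathcal G(A)$.*

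*Proof.* Let $\{\ell>0\}$ be one of the half-spaces of the hole. Consider the cone of affine functions that are nonpositive on $A\cap\{\ell\le0\}$ and nonnegative on the rest of $A$. This polyhedral cone contains $\ell$, lies in a space of dimension $n+1$, and is pointed because $A$ is spanning.

By Carathéodory's theorem, $\ell$ is a positive combination of at most $n+1$ extreme generators $\ell_i$. Each generator vanishes on $n$ affinely independent points of $A$. Moreover,
$$\{\ell>0\}\subseteq\bigcup_i\{\ell_i>0\},\qquad A\cap\{\ell_i>0\}\subseteq A\cap\{\ell>0\}.$$
Apply this to every half-space of the hole and distribute the intersection over the unions. The resulting holes are anchored and empty. ∎

### C.1 Termination and Invariance

A bounded cell exists because $A$ contains the vertices of a simplex. Each cell is either contained in a given anchored hole or disjoint from it.

Cells contain no records, so every point of a cell lies in a small empty simplex. By Lemma C.1, every cell lies in a member of $\mathcal G(A)$. Each step of a run therefore removes at least one cell, and the run stops after at most $\nu$ steps.

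At termination, $w_V(S)<V$, so no cell of $S$ is capped. Hence
$$|S|<\infty,\qquad |S\cap G|\le\lambda|S|\quad\text{for all }G\in\mathcal G(A).\tag{4}$$
Only empty holes are removed, so $A\subseteq S$.

An invertible affine map transports affine bases and preserves the associated coordinate lists. This proves equivariance. There are $N^{O(n^2)}$ cells, holes, and runs. In fixed dimension, the arrangement and the rational volumes of its cells are computable in polynomial time. This proves Proposition 4.3. ∎

Affine maps preserve volume ratios. Each set entering the majority vote is thus a valid output of Algorithm 1 in the original coordinates, for some resolution of ties, with the same $t$. The vote at most doubles the average falsely included or falsely excluded measure. It therefore suffices to bound the errors of one output $S$.

### C.2 False Inclusion

The holes of an $(m,\rho)$-cover are empty because $A\subseteq R$. Lemma C.1 and (4) give
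$$|S\setminus R|\le\rho|R|+\kappa m\lambda|S|\le\rho|R|+\kappa m\lambda\big(|R|+|S\setminus R|\big).$$
If $\kappa m\lambda\le1/2$, then $|S\setminus R|\le2(\rho+\kappa m\lambda)|R|$. This proves Theorem 5.1(i). ∎

### C.3 False Exclusion

An anchored hole is specified by $n+1$ tuples of $n$ sample indices and by $n+1$ signs. There are at most $(2N^n)^{n+1}$ specifications.

Fix one of them and condition on the at most $n(n+1)$ records that it uses. If it defines a hole of probability greater than $\mu(\delta)$, the other records all avoid that hole with probability at most $\exp(-\mu(\delta)(N-n(n+1)))$. By a union bound, with probability at least $1-\delta$,
$$P(G)\le\mu(\delta)\qquad\text{for all }G\in\mathcal G(A).\tag{5}$$
The complement of $S$ is a union of $t$ such holes. This proves Theorem 5.1(ii). ∎

### C.4 The Oracle Inequality

Almost surely, the records are distinct, spanning, and contained in $R$. Work on the event (5) with $\delta=N^{-2}$. Since $a\le1$, every $G\in\mathcal G(A)$ satisfies
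$$P(G)\le\lambda/4,\qquad|G\cap R|\le\lambda|R|/4.\tag{6}$$
Also, $\lambda\ge1/N$.

Replace the given cover by at most $\kappa m$ members of $\mathcal G(A)$, using Lemma C.1. Let $U$ be the complement of their union. If $c$ is small enough,
$$0<(1-\kappa m\lambda/4)|R|\le|U|\le(1+\rho)|R|.$$
Let $\sigma$ be the largest cell in $U$, and consider the run with $V=2\nu|\sigma|$. Then
$$2|U|\le V\le2\nu|U|,\qquad w_V(U)=|U|,\qquad w_V(\mathbb R^n)\le2\nu^2|U|.$$

Let $S_j$ be the set after $j$ removals. At most $\kappa m$ available holes cover $S_j\setminus U$, so the greedy choice removes weight at least $(w_V(S_j)-|U|)/(\kappa m)$. Hence
$$w_V(S_j)-|U|\le e^{-j/(\kappa m)}\,2\nu^2|U|.$$
Put $j_1=\lceil\kappa m\ln(2\nu^2N)\rceil\le Cm\ln N$. If the run reaches step $j_1$, then $w_V(S_{j_1})\le(1+1/N)|U|<V$. From then on, weight equals volume, and each further removal multiplies the volume by less than $1-\lambda$.

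Suppose that the run makes $j_2$ further removals, with $\lambda(j_1+j_2)\le2$. By (6) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$e^{-\lambda(j_1+j_2)/2}|R|\le\Big(1-\frac{\lambda(j_1+j_2)}4\Big)|R|\le|S_{j_1+j_2}|\le e^{\rho+1/N-\lambda j_2}|R|.$$
It follows that $\lambda j_2\le2(\rho+1/N)+\lambda j_1$.

For small $c$, the least integer $j_2$ violating this inequality still satisfies $\lambda(j_1+j_2)\le2$. The run must therefore stop before making that many further removals. The algorithm returns a shortest run, so
$$\lambda t\le C(\rho+m\lambda\ln N).$$
By (6), both $|R\setminus S|/|R|$ and $P(\mathbb R^n\setminus S)$ are at most $\lambda t/4$. Together with part (i), this proves Theorem 5.1(iii). ∎

### C.5 The Corollaries

For Corollary 5.2, take $\rho=(\Gamma\lambda)^{2/(k+1)}$ in Theorem 5.1(i) and $\rho=(\Gamma\lambda\ln N)^{2/(k+1)}$ in Theorem 5.1(iii).

If $R$ is compact, the part of a bounding box outside $R$ is covered by countably many open simplices disjoint from $R$. Thus a finite cover exists for every $\rho>0$. Since $\lambda_N\ln N\to0$ and $\sum N^{-2}<\infty$, the Borel–Cantelli lemma gives almost sure convergence.

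For Corollary 5.3, Theorem 3.3 and Lemma C.1 give
$$|S\setminus R|\le\varepsilon+CM^{n/2}J^n\varepsilon^{-(n-1)/2}g_A(S)\qquad\text{for all }\varepsilon\in(0,1].$$
Optimize over $\varepsilon$. If $M^{n/2}J^ng_A(S)>1$, the claim follows from $|S|\le1$. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 A Grid in Every Cap

Write $x=(u,y)$ with $u\in\mathbb R^{n-1}$. Fix integers $D,q\ge1$, put $b=4n$, and define
$$\mathcal Z=\{b,2b,\dots,Db\}^{n-1},\qquad X'=[0,b(D+1)]^{n-1}\times[-n,\,4nb^2(D+1)^2].$$
The box $X'$ has volume of order $D^{n+1}$. It will be mapped affinely onto $X$. Define the convex sets
$$K_*=\{y\ge\|u\|^2-n\},\qquad B=X'\cap\{y\ge\|u\|^2+2\}.$$
The set $B$ fills at least half of $X'$.

For $z\in\mathcal Z$, the functions
$$\xi_0^z=y-\|u\|^2+\|u-z\|^2,\qquad\xi_i^z=\xi_0^z+u_i-z_i\quad(1\le i\le n-1)$$
are affine coordinates with Jacobian $\pm1$. Call $z$ *active* at $x$ if $\|u-z\|<2n$. At most one $z$ is active at any point. If $x\in K_*$ and $z$ is inactive, then
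$$\xi_i^z(x)\ge\|u-z\|^2-\|u-z\|-n>2\qquad\text{for all }i.\tag{7}$$

Let $Q_z=\{0\le\xi_i^z<1\text{ for all }i\}$. On its closure, $|u_i-z_i|\le1$ and $-(n-1)\le y-\|u\|^2\le1$. The closure therefore lies in $X'\cap K_*$ and avoids $B$, and $z$ is active on it.

Divide each $Q_z$ into $q^n$ half-open *tiles* by the levels $\xi_i^z=l/q$. After $X'$ is mapped onto $X$, there are $q^nD^{n-1}$ disjoint tiles of equal volume. This volume is of order $q^{-n}D^{-(n+1)}$ and does not exceed that value. Their total volume is of order $D^{-2}$.

Define the $n(q+1)$ convex sets
$$K_{i,l}=\bigcap_{z\in\mathcal Z}\{\xi_i^z\ge l/q\},\qquad0\le i\le n-1,\quad0\le l\le q.$$
By (7), a point of $K_*$ lies in $K_{i,l_i}\setminus K_{i,l_i+1}$ for all $i$ exactly when it lies in the tile with index $(l_0,\dots,l_{n-1})$ of some $Q_z$. Likewise, the boundary of every tile is contained in the boundaries of the sets $K_{i,l}$.

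### D.2 Sharpness of the Covering Theorem

Take $q=\lfloor J/n\rfloor-1\ge J/(3n)$. Choose $D$ of order $\varepsilon^{-1/2}$ so that the tiles have total volume at least $2\varepsilon$.

A simplex that avoids all boundaries and meets the interior of a tile lies within that tile. A cover must meet the interiors of at least half of the tiles. It therefore has at least $q^nD^{n-1}/2\ge cJ^n\varepsilon^{-(n-1)/2}$ members. This completes the proof of Theorem 3.3. ∎

### D.3 The Minimax Rate

The upper bound in Theorem 5.4 follows from Proposition 3.5(a) and Corollary 5.2 with $a=1$. The loss is at most one, which covers the exceptional event, bounded $N$, and the case in which $J^n\ln^3N/N$ is not small.

Both lower bounds use Assouad's argument in the following form. Let $R_0,T_1,\dots,T_h$ be disjoint, with $|R_0|\ge1/2$ and $|T_j|\le1/N$. Consider all sets formed by adding some of the $T_j$ to $R_0$.

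For two such sets differing only in $T_j$, the laws of the sample have total variation distance at most $1-(1-2/N)^N\le15/16$. At each point of $T_j$, the two error probabilities thus sum to at least $1/16$. Averaging over all the sets and integrating shows that every estimator has maximal risk at least
$$\frac1{32}\sum_j|T_j|.\tag{8}$$

*Many predicates.* Take $q=\lfloor J/(4n)\rfloor$ and $D=\lceil(N/q^n)^{1/(n+1)}\rceil$. Each tile then has volume at most $1/N$.

Give the points of $\mathcal Z$ distinct binary labels of length $\lceil\log_2D^{n-1}\rceil\le C\ln N$. For each position $j$, define the convex set
$$K'_j=\bigcap_{z:\ \text{bit }j\text{ of }z\text{ is }1}\{\xi_0^z\ge2\}.$$
By (7), a point of $Q_z$ lies outside $K'_j$ exactly when bit $j$ of $z$ is one. Membership in $K_*$, the sets $K_{i,l}$, and the sets $K'_j$ therefore identifies each tile.

Hence the union of $B$ with any family of tiles is a Boolean combination of at most $n(q+1)+C\ln N+2$ closed convex sets. This number is at most $J$ when $J\ge C\ln N$ with a sufficiently large constant. Applying (8) with $R_0=B$ gives
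$$\mathfrak M(N,J)\ge cD^{-2}\ge c\min\{1,(J^n/N)^{2/(n+1)}\}.$$

*One predicate.* Take $D=\lceil N^{1/(n+1)}\rceil$ and the caps $T_z=K_*\cap\{\xi_0^z<0\}$. They are disjoint, lie in $X'$, and avoid $B$. Before normalization, each has volume $\int(n-\|u\|^2)_+\,du\le n(2\sqrt n)^{n-1}$. After normalization, each has volume at most $1/N$, and their total volume is of order $D^{-2}$.

Removing any family of these caps from $X'\cap K_*$ leaves a closed convex set containing $B$. Inequality (8) gives $\mathfrak M(N,J)\ge\mathfrak M(N,1)\ge cN^{-2/(n+1)}$. This completes the proof of Theorem 5.4. ∎
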